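# A Short Proof of Stationary Universality for Neural Kernel Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Kernel Network (NKN) of Sun et al. (2018) builds Gaussian process kernels from layers of sums and products. Its main theorem asserts that width $6d+6$ suffices to approximate any stationary kernel on $\mathbb R^d$. We give a short proof of universality, with width $2d+6$, that uses only Bochner's theorem, dominated convergence and one algebraic identity. The printed theorem needs a correction: it asks for uniform approximation of every stationary kernel on all of $\mathbb R^d$, and we show that this is false in every dimension. Our proof gives uniform approximation on bounded sets for every continuous stationary kernel. It gives uniform approximation on $\mathbb R^d$ when the kernel vanishes at infinity, which covers every kernel treated by the original proof. When the marginals of the spectral measure have no atoms, this decay condition is also necessary.

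## 1. Introduction

A Gaussian process makes its modelling assumptions through its kernel. When the kernel is learned from a parametric family, one therefore wants to know which kernels the family can approximate. For the Neural Kernel Network, Sun et al. (2018, Theorem 4) give the following answer.

**Claim.** *Let $k^*$ be a complex-valued stationary kernel on $\mathbb R^d$ and let $\epsilon>0$. Then some NKN $\bar k$ of width at most $6d+6$, with $d$ Gaussian primitives $\exp(-2\pi^2\|\tau\odot\gamma_j\|^2)$ and $2d$ exponential primitives $\exp(i\mu_j^\top\tau)$, satisfies $\sup_{\tau\in\mathbb R^d}|\bar k(\tau)-k^*(\tau)|<\epsilon$.*

Here $\odot$ is the entrywise product, and the vectors $\gamma_j,\mu_j\in\mathbb R^d$ may depend on $k^*$ and $\epsilon$.

Their proof (Appendices D, F and H of that paper) starts from a spectral density for $k^*$ in dimension one. It approximates the density in $L^1$ using the Gaussian mixture approximation theorem. It then moves the means and variances onto grids using Pinsker's inequality, and appeals to the universality of spectral mixture kernels to reach dimension $d$. Finally, it invokes a network construction for arbitrary polynomials in the primitives.

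In this paper, we avoid approximating a density at all. We multiply $k^*$ by one wide Gaussian and round its frequencies to a lattice. The rounding error grows with $\|\tau\|$, but the Gaussian absorbs this growth. Multiplication by a lattice exponential can be undone, so the network can assemble the result in a single working unit. The whole proof is contained in Appendices A and C.

We do not prove the Claim word for word, because it is false (Example 1). We prove its full conclusion, with fewer primitives and smaller width, for all kernels that vanish at infinity. These include all kernels with a spectral density, the case that the original proof treats. For every other continuous stationary kernel, we prove it on bounded sets.

## 2. Background

### 2.1 Stationary Kernels

As in the spectral setting of Sun et al., a *stationary kernel* is a continuous function $k:\mathbb R^d\to\mathbb C$ for which every matrix $[k(x_s-x_t)]_{s,t}$ is positive semidefinite. It *vanishes at infinity* if $k(\tau)\to0$ as $\|\tau\|\to\infty$. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathbb R^d$, $e_1,\dots,e_d$ for the standard basis, and
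$$\chi_\lambda(\tau)=\exp(i\lambda^\top\tau),\qquad\text{so that}\qquad \chi_\lambda\chi_\mu=\chi_{\lambda+\mu}.$$

### 2.2 Bochner's Theorem

The only fact about kernels that we quote is their classical spectral representation, which is also the starting point of the original proof.

**Theorem 1** (Bochner, 1959). *The stationary kernels on $\mathbb R^d$ are exactly the functions*
$$k(\tau)=\int_{\mathbb R^d}\chi_\omega(\tau)\,\psi(d\omega),$$
*where $\psi$ is a finite positive Borel measure.*

We call $\psi$ the *spectral measure* of $k$. The formula shows that $|k|\le k(0)$.

## 3. Neural Kernel Networks

This section fixes the architecture and states the results.

### 3.1 Architecture

We use the model of Sun et al., with biases and zero weights allowed as in their Appendix D.

**Primitive kernels.** The first layer lists finitely many kernels. Here they are Gaussians and exponentials of the forms in the Claim.

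**Linear layers.** Each unit is a nonnegative linear combination of the units of the preceding layer and the constant $1$.

**Product layers.** The preceding units are multiplied in fixed pairs:
$$(v_1,w_1,\dots,v_m,w_m)\longmapsto(v_1w_1,\dots,v_mw_m).$$

A *module* is a Linear layer followed by a Product layer. An NKN consists of the primitive layer, finitely many modules, and one Linear output unit. Its *width* is the size of its largest layer. Our construction does not need the optional activation functions.

### 3.2 Universality

The network only has to compute sums of the following kind, multiplied by one fixed kernel.

**Definition 1.** For $h>0$, an *$h$-lattice kernel* is a finite sum $\sum_\lambda a_\lambda\chi_\lambda$ with $\lambda\in h\mathbb Z^d$ and $a_\lambda\ge0$.

A narrow network does this exactly (proof in Appendix A).

**Lemma 2.** *Let $g$ be a kernel and $p$ an $h$-lattice kernel. Then $gp$ is the output of an NKN of width $2d+6$ whose primitives are $g$ and $d+1$ exponentials.*

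On the other hand, $2d$ exponentials cannot generate $2d+1$ rationally independent frequencies. This refutes the Claim as printed (proof in Appendix B).

> **Example 1.** Let $\nu_1,\dots,\nu_{2d+1}$ be the logarithms of the first $2d+1$ primes, and let
> $$k^*(\tau)=\sum_{s=1}^{2d+1}\cos(\nu_s\tau_1).$$
> Every NKN $\bar k$ with the primitives of the Claim, whatever its width and depth, has $\|\bar k-k^*\|_\infty\ge\frac12$.

The corrected universality theorem is as follows (proof in Appendix C).

**Theorem 3.** *Let $k^*$ be a complex-valued stationary kernel on $\mathbb R^d$ and let $\epsilon>0$. Suppose that either*

- *(a) $S\subset\mathbb R^d$ is bounded, or*
- *(b) $S=\mathbb R^d$ and $k^*$ vanishes at infinity.*

*Then some NKN $\bar k$ of width $2d+6$, with one Gaussian primitive and $d+1$ exponential primitives, satisfies*
$$\sup_{\tau\in S}|\bar k(\tau)-k^*(\tau)|<\epsilon .$$

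To obtain exactly the $3d$ primitives of the Claim, add unused ones. The width is then $\max\{3d,\,2d+6\}\le 6d+6$. A kernel with a spectral density vanishes at infinity by the Riemann–Lebesgue lemma, so (b) covers the setting of the original proof. That proof phrases its conclusion as density under pointwise convergence, and (a) gives this for every stationary kernel.

Allowing more primitives would not repair the Claim (proof in Appendix D).

**Proposition 4.** *Suppose that the spectral measure of $k^*$ gives zero mass to every hyperplane $\{\omega_j=c\}$. If $k^*$ is a uniform limit on $\mathbb R^d$ of NKNs of any sizes, with any numbers of Gaussian and exponential primitives, then $k^*$ vanishes at infinity. In every dimension, some kernel with such a spectral measure does not vanish at infinity.*

Within this class, Theorem 3(b) thus proves the Claim for every kernel for which it is true. Outside this class, the Claim can hold for a non-decaying kernel (a constant) or fail (Example 1). We do not classify those kernels.

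## 4. Related Work

Sun et al. (2018) introduced two ideas that we keep: placing frequencies on a lattice so that a few exponentials generate them, and copying the primitives from layer to layer. Their network builds each monomial in one unit and collects the sum in another. Ours uses one unit for both tasks, in the manner of Horner's rule. Copying inputs forward is also the basis of the register model for narrow networks (Kidger & Lyons, 2020).

Spectral mixture kernels are due to Wilson & Adams (2013). Kom Samo & Roberts (2015) studied their pointwise density through Wiener's Tauberian theorem, with signed weights. The argument closest to ours is that of Shen et al. (2019, Theorem 2), who also use a wide envelope times a trigonometric sum. They obtain the sum from the uniform convergence of random Fourier features (Rahimi & Recht, 2007), and get approximation on compact sets. Loper et al. (2021, Theorem 2) get uniform approximation on the whole space for integrable kernels, including matrix-valued ones, through an $L^1$ consistency theorem for kernel density estimates.

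The last two arguments use random frequencies. To yield an NKN, each would still need a rounding step and a network construction. Our proof shows that rounding alone does all the work of approximation, so the probabilistic part can be dropped.

Rounding a measure to a grid is a textbook device, and frequency grids are common in kernel approximation (Yin et al., 2019; Barnett et al., 2023). Our negative results use mean values, the standard tool in the theory of almost periodic functions (Bohr, 1947), and the classical example of the Cantor measure.

## 5. Conclusion

Stationary universality of the NKN follows from damping the target with one Gaussian, rounding its frequencies, and summing in one unit. The argument treats all dimensions and all spectral measures at once, and lowers the width from $6d+6$ to $2d+6$. The approximation is uniform on bounded sets in general, and on all of $\mathbb R^d$ for kernels that vanish at infinity. Some restriction of this kind is unavoidable.

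## A. Proof for Lattice Kernel Representation

*Proof of Lemma 2.* Put $\mu_j=he_j$ for $1\le j\le d$, put $\mu_0=-(\mu_1+\dots+\mu_d)$, and let $z_j=\chi_{\mu_j}$. Since $z_0z_1\cdots z_d=1$, every $\chi_\lambda$ with $\lambda\in h\mathbb Z^d$ is a product of nonnegative powers of the $z_j$.

Take $g,z_0,\dots,z_d$ as primitives. Use only modules whose Linear and Product layers are
$$(g,1,\;z_0,1,\;\dots,\;z_d,1,\;v,w)\longmapsto(g,z_0,\dots,z_d,\;vw).$$
These have width $2d+6$. Call the last unit $u$, and let the first module set $u=0$.

In later modules, the choice $(v,w)=(u+ag,\,1)$ adds $ag$ to $u$, for any $a\ge0$. The choice $(v,w)=(u,z_j)$ multiplies $u$ by $z_j$, so several modules can multiply it by any $\chi_\lambda$ with $\lambda\in h\mathbb Z^d$. We can therefore replace $u$ by
$$\chi_\lambda\,(\chi_{-\lambda}\,u+ag)=u+a\,g\chi_\lambda .$$
Do this once for each term of $p$, and output $u=gp$. ∎

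## B. Proof for Example 1

This appendix and Appendix D are not used in the proof of Theorem 3. They rest on two observations.

First, an NKN with Gaussian and exponential primitives outputs a finite sum
$$\bar k(\tau)=\sum_n a_n\exp(-\tau^\top D_n\tau)\,\chi_{\lambda_n}(\tau).\tag{1}$$
Here $a_n\ge0$, each $D_n$ is diagonal with nonnegative entries, and each $\lambda_n$ is an integer combination of the primitive frequencies. Indeed, the primitives and the constant $1$ have this form, and both kinds of layer preserve it. Taking real parts and applying polynomial activations with positive coefficients also preserve it. Exponential activations give uniform limits of such sums, so both negative results hold for those networks too.

Second, consider the mean value
$$M[f]=\lim_{T\to\infty}\frac1T\int_0^Tf(t)\,dt .$$
We have $M[1]=1$ and $M[e^{ict}]=0$ for real $c\ne0$. Also, $M[f]=0$ if $f$ is continuous and $f(t)\to0$ as $t\to\infty$.

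*Proof of Example 1.* By unique factorization, the $2d+1$ numbers $\nu_s$ are linearly independent over $\mathbb Q$. Hence one of them, say $\nu$, lies outside the rational span of the first coordinates of the $2d$ primitive frequencies. On the line $\tau=te_1$, each term of (1) either tends to zero or is a multiple of $e^{ict}$ with $c\neq\nu$. Thus
$$M[\bar k(te_1)e^{-i\nu t}]=0,\qquad\text{whereas}\qquad M[k^*(te_1)e^{-i\nu t}]=\tfrac12 .$$
These two means differ by at most $\|\bar k-k^*\|_\infty$. ∎

## C. Proof of Stationary Universality

*Proof of Theorem 3.* In both cases there is an $R>0$ such that $|k^*(\tau)|\le\epsilon/2$ for all $\tau\in S$ with $\|\tau\|>R$. Choose $\ell>0$ with $k^*(0)R^2/\ell^2\le\epsilon/2$. Let $g(\tau)=\exp(-\|\tau\|^2/\ell^2)$, which is the Gaussian primitive with $\gamma=(1,\dots,1)/(\sqrt2\,\pi\ell)$. Since $0\le1-g(\tau)\le\min\{1,\|\tau\|^2/\ell^2\}$,
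$$|gk^*-k^*|\le\epsilon/2\quad\text{on }S.\tag{2}$$

Now round the frequencies. Let $r_h(\omega)=h\lfloor\omega/h\rfloor$, taken coordinatewise, if $\|\omega\|\le1/h$, and let $r_h(\omega)=0$ otherwise. Then $r_h$ takes finitely many values, all in $h\mathbb Z^d$, and $r_h(\omega)\to\omega$ as $h\to0$. With $\psi$ the spectral measure of $k^*$, the function
$$p_h=\int\chi_{r_h(\omega)}\,\psi(d\omega)=\sum_\lambda\psi\{r_h=\lambda\}\,\chi_\lambda$$
is an $h$-lattice kernel.

We have $|e^{ix}-e^{iy}|\le\min\{2,|x-y|\}$ for real $x,y$. We also have $g(\tau)\le1$ and $\|\tau\|\,g(\tau)\le\ell$ for all $\tau$. Therefore
$$\|gp_h-gk^*\|_\infty\le\int\min\bigl\{2,\ \ell\,\|r_h(\omega)-\omega\|\bigr\}\,\psi(d\omega).\tag{3}$$
By dominated convergence, the right side is less than $\epsilon/2$ for small $h$. By (2), (3) and Lemma 2, $\bar k=gp_h$ is the required NKN. ∎

## D. Proof for Necessity of Decay

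*Proof of Proposition 4.* Let $\bar k$ have the form (1), with $\|\bar k-k^*\|_\infty\le\epsilon$. Fix a coordinate $j$, and collect the terms that do not decay along the $j$th axis:
$$q(t)=\sum_{n:\,(D_n)_{jj}=0}a_n\,\chi_{\lambda_n}(te_j).$$
We show that their total weight $A=q(0)$ is at most $\epsilon$.

By Theorem 1, Fubini's theorem and dominated convergence,
$$M[k^*(te_j)e^{-ict}]=\psi\{\omega_j=c\}=0\qquad\text{for all }c\in\mathbb R.$$
Also $\bar k(te_j)-q(t)\to0$ as $t\to\infty$. So for every trigonometric polynomial $F\ge0$, with arbitrary real frequencies,
$$|M[Fq]|=\bigl|M[F(t)\,(\bar k-k^*)(te_j)]\bigr|\le\epsilon\,M[F].$$
Apply this to $F=\rho^m$, where $\rho=A+\operatorname{Re}q\ge0$. We get $M[\rho^{m+1}]\le(A+\epsilon)M[\rho^m]$, and hence $M[\rho^m]\le(A+\epsilon)^m$.

If $\rho$ has $N$ frequencies, then $\rho^m$ has at most $(m+1)^N$. Each of its coefficients $M[\rho^me^{-ict}]$ has modulus at most $M[\rho^m]$. Evaluating at $t=0$ gives
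$$(2A)^m=\rho(0)^m\le(m+1)^N(A+\epsilon)^m .$$
Taking $m$th roots and letting $m\to\infty$ yields $A\le\epsilon$.

Summing over $j$, the terms of (1) with singular $D_n$ have total weight at most $d\epsilon$. The remaining terms vanish at infinity, so
$$\limsup_{\|\tau\|\to\infty}|k^*(\tau)|\le(d+1)\epsilon .$$
Since $\epsilon$ is arbitrary, $k^*$ vanishes at infinity.

For the last assertion, let $\psi$ be the law of a vector with independent coordinates, each distributed as $2\pi\sum_{m\ge1}\pm3^{-m}$ with independent fair signs. Distinct sign sequences give distinct sums, so the marginals have no atoms. The corresponding kernel is
$$k^*(\tau)=\prod_{j=1}^d\prod_{m\ge1}\cos(2\pi\tau_j/3^m).$$
For every integer $n\ge0$ we have $k^*(3^ne_1)=\prod_{m\ge1}\cos(2\pi/3^m)$. This product is nonzero, because no factor vanishes and the $m$th factor is $1-O(9^{-m})$. Hence $k^*$ does not vanish at infinity. ∎
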